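# Identifying Boolean Networks from Slowly Changing Time Series in Time Governed by the Number of Changing Inputs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known algorithms for identifying a general Boolean network with $n$ nodes and indegree $D$ from arbitrary or independent examples take $n^{\Omega(D)}$ time. This paper considers time series in which each gene changes between two observations with probability at most $\alpha\le 1/2$, given the past and the new values of the other genes. We also assume that every input of every rule is seen to affect its output in a constant fraction of the steps. The rules, the wiring and the law of the series are otherwise arbitrary. For fixed parameters, we show that all inputs can be found from $m=O(\log n)$ consecutive examples in $O(mn^{1.62(\lfloor\alpha D\rfloor+1)})$ time with high probability. Thus the time is subquadratic, for every indegree and every domain, when $\alpha D<1$. Conversely, the problem is at least as hard as learning a function of $\lfloor\alpha D/7\rfloor$ unknown variables from uniformly random examples. Under the usual conjecture on that problem, the optimal exponent of $n$ is $\Theta(1+\alpha D)$. The algorithm also identifies noisy asynchronous Boolean networks from their states alone, provided that there is no autoregulation and the update and noise rates are known.

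**Key words:** Boolean network, genetic network, time series, junta, Krawtchouk polynomial, matrix multiplication.

## 1. INTRODUCTION

Time series of gene expression are a main source of information on gene regulation. Since the number $n$ of genes is large, the usefulness of an inference algorithm depends above all on the exponent of $n$ in its running time.

Akutsu *et al.* (2000) studied this exponent for Boolean networks of indegree $D$. Their algorithm takes $O(m^{\omega-2}n^D+mn^{D+\omega-3})$ time for $m$ examples, where $\omega$ is the matrix multiplication exponent. They asked whether the exponent of $n$ can be brought below 2 for $D=2$, and whether $o(mn^D)$ time is possible over an arbitrary domain. For worst-case examples, simple reductions give negative answers under the Strong Exponential Time Hypothesis (Section 5.2). Independent random examples help only to a limited extent. Identifying one rule is then the problem of learning a *junta*, that is, a function of a few unknown variables (Mossel *et al.*, 2004). The best known exponents for it are about $0.6D$ without noise and $0.8D$ with noise (Valiant, 2015).

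However, consecutive points of a time series are neither arbitrary nor independent, because most genes keep their values from one point to the next. In this paper, we determine how much this helps. If each gene changes with conditional probability at most $\alpha$, and each input visibly affects its output, then the indegree in the exponent can be replaced by $\alpha D$. This quantity bounds the expected number of inputs of a rule that change in one step. We also prove that this dependence is optimal up to a constant factor, unless juntas can be learned much faster than is believed.

It is known that temporal correlation can make learning easier. Bshouty *et al.* (2005) gave polynomial time algorithms for examples produced by the uniform random walk, and Cornacchia *et al.* (2026) analyzed gradient descent on random walk data. Perkins and Hallett (2010) observed that correlation between successive samples lowers the computational cost of Boolean network inference. In a genetic network, however, the rate at which a gene changes depends on the current state. Our hardness result shows that this difference is essential when $\alpha D$ is large.

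The closest results for state-dependent rates are due to Gaitonde *et al.* (2025a, 2025b). They learn higher-order Markov random fields from Glauber dynamics when every update attempt is observed, and Ising models when every change is observed. Both algorithms take roughly quadratic time and use the order of individual events. We observe only snapshots, between which a constant fraction of all genes may change. We do not assume that the series is reversible, stationary or Markovian.

Our method combines several known ideas with a new use of a one-sided polynomial. We fit the changes of an output by the boosting argument of Trevisan *et al.* (2009), and we later discard false inputs, as in Bresler (2015). Each fitting step uses a variant of the correlation search of Valiant (2015); see also Karppa *et al.* (2018). The main point is that a fit that matches all correlations of order at most $2\lfloor\alpha D\rfloor+1$ must use a true input, however the other genes are correlated with the output. The polynomial that proves this is a dual form of a bound on limited independence by Benjamini *et al.* (2012).

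The main algorithm has very large constant factors and is not practical. For much slower series, we also give a simple hashing algorithm whose exponent approaches 1.

## 2. PROBLEMS AND RESULTS

### 2.1. Identification from a slow time series

Let $x(1),\dots,x(m+1)$ be a random sequence of states, where $x(k)=(x_1(k),\dots,x_n(k))$ has entries in an arbitrary discrete domain. There are at most $n$ outputs $y_j(k)=f_j(x(k))$. Each rule $f_j$ is fixed in advance and depends only on a set $R_j$ of at most $D$ genes, called the *regulators* of $j$.

The transition from $x(k)$ to $x(k+1)$ is called *step $k$*. Let $c_i(k)$ be 1 if $x_i$ changes in step $k$, and 0 otherwise. Define $z_j(k)$ in the same way for $y_j$.

The series is **$\alpha$-slow** if, for all $i$ and $k$,
$$\Pr\big[c_i(k)=1 \;\big|\; x(1),\dots,x(k),\ (x_{i'}(k+1))_{i'\ne i}\big]\le\alpha .$$
For example, this holds if the genes change independently, with probabilities at most $\alpha$ that depend in any way on the history and on hidden variables. Independent uniform Boolean examples form a $1/2$-slow series.

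A step is a *witness* for $i\in R_j$ if $y_j$ changes and $i$ is the only member of $R_j$ that changes. The series is **$\sigma$-witnessed** if every regulator of every output has at least $\sigma m$ witnesses. Some such condition is needed, since a regulator that never affects the data cannot be detected.

**INPUT:** the values $x_i(k)$ and $y_j(k)$ of an $\alpha$-slow series.

**OUTPUT:** the set $R_j$ for each $j$.

Once $R_j$ is known, $f_j$ can be read off on every input pattern that occurs. We say that an algorithm *succeeds with high probability* if the probability that the series is $\sigma$-witnessed and the output is wrong is at most $n^{-c}$, for any chosen constant $c$.

Throughout, $D$, $\alpha\in(0,1/2]$ and $\sigma\in(0,1]$ are fixed rational constants known to the algorithm, and hidden constants may depend on them. We use a RAM with words of $O(\log(mn))$ bits, and we put
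$$h=\lfloor\alpha D\rfloor+1 .$$
We obtain the following results, where the algorithms need $m\ge C\log n$ for a suitable constant $C$:

- an $O(mn^{1.62h})$ time randomized algorithm (Theorem 1);
- an $O(mn^{1+\rho}\log^2 n)$ expected time algorithm for small $\alpha$, where $\rho\to0$ as $\alpha\to0$ with $D$ and $\sigma/\alpha$ fixed (Theorem 2);
- a reduction from learning $\lfloor\alpha D/7\rfloor$-juntas under the uniform distribution (Theorem 4).

For $D=2$, the first bound is subquadratic in $n$ for every $\alpha<1/2$. At $\alpha=1/2$, its exponent is $0.81D+O(1)$, which is close to the best known exponent for noisy juntas.

### 2.2. Identification of asynchronous networks

We also consider the case in which only the states are observed. The model is the $\alpha$-asynchronous update scheme (Fatès and Morvan, 2005) with noise. Each gene $j$ has a Boolean rule $f_j$ that depends on every member of $R_j$ and on no other gene. We assume $j\notin R_j$.

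In each step, every gene is selected independently with probability $\alpha$. A selected gene $j$ takes the value $f_j(x(k))$ with probability $1-\eta$ and the opposite value with probability $\eta$. The other genes keep their values. The selections are not observed, and each recorded entry is independently wrong with probability $\theta$. The constants $\eta\in(0,1/2)$ and $\theta\in[0,1/2)$ are rational and known.

We show that $O(\log n)$ consecutive states identify every such network, from any initial state, in $O(n^{1.62h}\log n)$ time (Theorem 3).

## 3. ALGORITHMS FOR SLOW TIME SERIES

We write $\langle X\rangle=\frac1m\sum_{k=1}^m X(k)$. Products of sequences are taken entry by entry.

### 3.1. A one-sided polynomial

An output can change only if one of its regulators changes. The following lemma turns this fact into an inequality of low degree.

**Lemma 1.** *There exist $\gamma\in(0,1]$ and a polynomial $P(t)=\sum_{s=0}^{2h-1}a_s\binom ts$ with $\sum_s|a_s|\binom Ds\le1$ that have the following properties.*

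1. *$P(t)\le0$ for all $t\ge1$.*
2. *Let $c_1,\dots,c_d$, where $d\le D$, be 0–1 random variables, each equal to 1 with conditional probability at most $\alpha$ given the others. Then $E[P(c_1+\dots+c_d)]\ge\gamma$.*

**Proof.** First let $c_1,\dots,c_D$ be independent with mean $\alpha$, and let $t$ be their sum. Note that $h\le D$. The symmetric function
$$K=\binom Dh^{-1}\sum_{|T|=h}\ \prod_{i\in T}\Big(1-\frac{c_i}{\alpha}\Big)$$
is a polynomial $K(t)$ of degree at most $h$. It is orthogonal to every monomial of degree less than $h$, because such a monomial misses some $i\in T$ and the corresponding factor has mean zero.

We have $K(0)=1$ and $K(1)=1-h/(\alpha D)<0$. Hence $K(t)=(t_0-t)S(t)$ for some $t_0\in(0,1)$ and some polynomial $S$ of degree less than $h$ with $S(0)\neq0$. Let $P(t)=(1-t)S(t)^2$. Property 1 is clear, and
$$E[P]=E[KS]+(1-t_0)E[S^2]=(1-t_0)E[S^2]>0 .$$
Scale $P$ by a positive constant to meet the bound on the coefficients, and let $\gamma=E[P]$. Then $|P|\le1$ on $\{0,\dots,D\}$, so $\gamma\le1$.

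Now consider variables as in property 2. Let $p(t)$ be the probability that their sum is $t$, and let $b(t)=\binom Dt\alpha^t(1-\alpha)^{D-t}$. Changing one entry of a pattern from 0 to 1 multiplies its probability by at most $\alpha/(1-\alpha)$. Therefore $p(t)\le p(0)b(t)/b(0)$ for all $t$, and summing over $t$ gives $p(0)\ge b(0)$. By property 1,
$$\sum_t p(t)P(t)\ \ge\ \frac{p(0)}{b(0)}\sum_t b(t)P(t)\ \ge\ \gamma .\qquad\blacksquare$$

**Example 1.** If $\alpha D<1$, then $K(t)=1-t/(\alpha D)$, and $P(t)$ is a positive multiple of $1-t$. In this case, the lemma says that fewer than one regulator changes on average, whereas at least one changes whenever the output does.

### 3.2. Finding correlated vectors

We need a correlation search that works when many pairs are correlated. The second stage below is Valiant's method. The first stage removes the dense correlations that would disturb it.

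**Lemma 2.** *Fix a rational $\varepsilon\in(0,1/2]$, and let $\tau=\varepsilon^{1000}$. Suppose that $N$ query vectors and $N$ feature vectors of length $m$ are given, with entries in a fixed finite set of rationals in $[-1,1]$. In $O(mN^{1.619})$ time, with probability at least $1-N^{-c}$, we can do the following: for every query $q$ having a feature $u$ with $|\langle qu\rangle|\ge\varepsilon$, find a feature $u'$ with $|\langle qu'\rangle|\ge\tau$.*

**Proof.** We may assume that $N$ is large. Call a pair *heavy* if $|\langle qu\rangle|\ge\tau$, and *light* otherwise. Testing a pair takes $O(m)$ time. A query is *answered* once a heavy partner has been found.

*Stage 1.* Let $s=\lceil N^{0.615}\rceil$ and $\Lambda=N^{0.3855}$. Test each query against $s$ random features.

Then process the features one at a time. For each feature, sample $s$ random queries. If at least $s\Lambda/(2N)$ samples are unanswered heavy partners, test the feature against all queries. By the Chernoff bound, with high probability this full test occurs whenever the feature has at least $\Lambda$ unanswered heavy partners, and only when it has at least $\Lambda/4$. Thus there are at most $4N/\Lambda$ full tests.

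This stage takes $O(mN^{1.615})$ time. Discard the answered queries. With high probability, every remaining query and every feature now belongs to fewer than $\Lambda$ heavy pairs.

*Stage 2.* Put
$$G=\lceil N^{0.693}\rceil,\qquad d=\lceil N^{0.616}\rceil,\qquad p=\lfloor0.0005\log N/\log(1/\varepsilon)\rfloor .$$
Then $\varepsilon^p\ge N^{-0.0005}$ and $\tau^p=O(N^{-1/2})$.

Choose $d$ independent uniform $p$-tuples of coordinates. Replace each vector by the $d$ products of its entries along these tuples. Let $A(q,u)$ be the inner product of the new vectors divided by $d$. It has mean $\langle qu\rangle^p$ and variance at most $1/d$. In particular, $E[A(q,u)^2]=O(N^{-0.616})$ for a light pair.

Independently assign each query to one of $G$ query groups, and each feature to one of $G$ feature groups, uniformly at random. Give each vector an independent random sign. A *block* consists of a query group and a feature group. Its sum is the sum of $A(q,u)$ over its pairs, each multiplied by the two signs. All block sums are given by one product of a $G\times d$ matrix and a $d\times G$ matrix.

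For each bit position of the query indices, compute these sums using only the queries whose bit is 1. Do the same for the feature indices. In each block, read a bit as 1 if the corresponding sum has absolute value at least $\varepsilon^p/2$, and test the pair so obtained.

Fix a remaining query $q$ and a feature $u$ with $|\langle qu\rangle|\ge\varepsilon$. We use three estimates.

- The expected number of other heavy pairs in their block is at most $2\Lambda/G+N\Lambda/G^2=o(1)$.
- By the random signs, the contribution of the light pairs to any one sum has second moment $O\big((N/G+N^2/G^2)N^{-0.616}\big)=O(N^{-0.002})$. Hence it is smaller than $\varepsilon^p/4$ in absolute value in all $O(\log N)$ sums, with probability $1-o(1)$.
- By Chebyshev's inequality, $|A(q,u)|\ge3\varepsilon^p/4$ with probability $1-o(1)$.

Thus $(q,u)$ is decoded with probability $1-o(1)$, and $O(\log N)$ repetitions suffice for all queries.

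In one repetition, forming the matrices takes $O(Nd\log^2N)$ time, and the tests take $O(mG^2)$ time. Each product takes $O(G^2d^{0.376})=O(N^{1.618})$ time (Coppersmith and Winograd, 1990). All numbers have $O(\log (mN))$ bits. ■

### 3.3. The identification algorithm

*3.3.1. Observations.* To cover noise in the same proof, we let the algorithm use estimates $\hat c_i(k)$ and $\hat z_j(k)$ in place of $c_i(k)$ and $z_j(k)$. The estimates lie in a fixed finite set of rationals of absolute value at most $B$, where $B\ge1$.

For each $j$, the algorithm is given a set $V_j\supseteq R_j$ that contains all genes except at most one. We require, for each $j$, increasing $\sigma$-fields $\mathcal G_1\subseteq\mathcal G_2\subseteq\cdots$ with the following properties, where $i$ ranges over $V_j$.

- **(O1)** The values $z_j(k)$ and $c_i(k)$ are determined by $\mathcal G_k$.
- **(O2)** Given $\mathcal G_k$, the estimates $\hat z_j(k)$ and $\hat c_i(k)$ are mutually independent, with means $z_j(k)$ and $c_i(k)$. The conditional law of $\hat c_i(k)$ depends only on $c_i(k)$.
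- **(O3)** These estimates are determined by $\mathcal G_{k+3}$.

For exact data, take $\hat c=c$ and $\hat z=z$, let $V_j$ contain all genes, and let $\mathcal G_k$ be generated by $x(1),\dots,x(k+1)$.

*3.3.2. Description.* For $U\subseteq V_j$, put
$$Q_U=\prod_{i\in U}(1-c_i),\qquad \hat Q_U=\prod_{i\in U}(1-\hat c_i).$$
Thus $Q_U$ marks the steps in which no gene of $U$ changes.

A *term* for $(j,U)$ is a multiset $T$ of at most $2h-1$ genes of $V_j\setminus U$, possibly empty. Write $c_T=\prod_{i\in T}c_i$, and define $\hat c_T$ likewise. For a sequence $W$ with entries in $[0,1]$, the *score* of $T$ is
$$\langle\hat Q_U(\hat z_j-W)\hat c_T\rangle .$$

Fix a positive rational $\varepsilon\le\gamma\sigma/6$. We use a search that returns only terms of absolute score at least $\tau$, and that returns one whenever some term has absolute score at least $\varepsilon$. The constant $\tau\in(0,\varepsilon]$ is given in Section 3.3.3. Put
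$$B_1=B^{2h-1},\qquad \kappa=\frac{\tau}{2B_1^2},\qquad L=\Big\lfloor\frac{4B_1^2}{\tau^2}\Big\rfloor+1 .$$
The procedure GROW$(j,U)$ is as follows.

1. Let $W=0$.
2. Repeat the following at most $L$ times. Run the search, and leave the loop if it returns nothing. If it returns $T$, add $\pm\kappa\hat c_T$ to $W$, using the sign of the score, and truncate each entry to $[0,1]$.
3. Return all genes that occur in the terms used.

For each $j$, we build a tree of sets with root $\emptyset$. A node $U$ with $|U|<D$ has a child $U\cup\{i\}$ for each $i$ returned by GROW$(j,U)$. We *accept* a node $U$ if
$$\langle\hat Q_U\hat z_j\rangle<2^{-D-1}\sigma ,$$
and we output a smallest accepted node.

*3.3.3. Time complexity.* We run all calls at the same depth together, so that their searches form one batch.

Choose a random set $H$ containing each gene independently with probability $1/2$. Keep the calls for which $H\subseteq V_j\setminus U$. The features are the sequences $\hat c_{T_1}$, where $T_1$ is a multiset of at most $h$ genes of $H$. Each kept call supplies the queries $\hat Q_U(\hat z_j-W)\hat c_{T_2}$, where $T_2$ is a multiset of at most $h-1$ genes of $H$. The average product of a query and a feature is the score of a term.

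All entries are at most $B_2=(1+B)^{D+h}$ in absolute value. We divide them by $B_2$, pad the shorter list with zero vectors, and apply Lemma 2 with threshold $\varepsilon/B_2^2$. This gives $\tau=B_2^2(\varepsilon/B_2^2)^{1000}$, which does not depend on $L$.

A given call is kept, and a given term for it lies in $H$, with probability at least $2^{-D-2h}$. Hence $O(\log n)$ choices of $H$ implement all the searches with high probability.

Each tree has constant size, so the lists contain $O(n^h)$ vectors. There are at most $DL$ batches. The total time is $O(mn^{1.62h})$.

*3.3.4. Correctness.* For a fixed $j$, write $\overline X(k)=E[X(k)\mid\mathcal G_k]$. Let $\xi=\min(\tau/2,\ 2^{-D}\sigma/5)$.

Every $W$ that can arise is described by a list of at most $L$ signed terms. There are $n^{O(1)}$ such lists. We claim that, for $m\ge C\log n$, the following statements hold with high probability, simultaneously for all $j$, all $U\subseteq V_j$ with $|U|\le D$, and all such lists.

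**(a)** For every term $T$, its score differs from $\big\langle Q_U\,\overline{(z_j-W)\hat c_T}\big\rangle$ by at most $\xi$.

**(b)** Suppose that $U\subseteq R_j$ and that $W$ uses no gene of $R_j$. Let $F=\sum_{i\in R_j\setminus U}c_i$. Then $\langle Q_U\overline W P(F)\rangle\ge\gamma\langle Q_U\overline W\rangle-\xi$.

**(c)** Let $i\in R_j\setminus U$, and let $w$ mark the witnesses for $i$. Then $\langle Q_Uz_j\rangle\ge2^{-D}\langle w\rangle-\xi$.

For (a), neither $W$ nor $\hat c_T$ uses a gene of $U$. Hence (O1) and (O2) give
$$\overline{\hat Q_U(\hat z_j-W)\hat c_T}=Q_U\,\overline{(z_j-W)\hat c_T}.$$
By (O3), the deviations from these conditional means form a bounded martingale difference sequence along each residue class of $k$ modulo 3.

For (b), (O2) shows that $\overline W(k)$ is a fixed function, with values in $[0,1]$, of the changes $c_i(k)$ with $i\notin R_j$. Condition on $x(1),\dots,x(k)$ and on the changes of all genes outside $R_j\setminus U$ in step $k$. This determines $Q_U(k)\overline W(k)$. By slowness, Lemma 1 applies to the remaining changes. Hence $Q_U(k)\overline W(k)\big(P(F(k))-\gamma\big)$ has nonnegative mean given $x(1),\dots,x(k)$.

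For (c), we have $Q_Uz_j\ge Q_{U\setminus R_j}w$. The history and the new values of the genes in $R_j$ determine $w(k)$. Given these, slowness shows that $Q_{U\setminus R_j}(k)=1$ with probability at least $(1-\alpha)^D\ge2^{-D}$.

In each case, Azuma's inequality bounds the failure probability by $e^{-\Omega(m)}$. A union bound proves the claim. From now on, assume that (a)–(c) hold, that all searches are correct, and that the series is $\sigma$-witnessed.

First we show that GROW always ends with a search that returns nothing. Let
$$\Phi=\big\langle Q_U\overline{(z_j-W)^2}\big\rangle\in[0,1].$$
Truncation does not increase $|z_j-W|$. Thus, by (a), each update decreases $\Phi$ by at least
$$2\kappa(\tau-\xi)-\kappa^2B_1^2\ \ge\ \frac{\tau^2}{4B_1^2}.$$
So there are fewer than $L$ updates. For the final $W$ and every term $T$, it follows that
$$\Big|\big\langle Q_U\,\overline{(z_j-W)\hat c_T}\big\rangle\Big|\le\varepsilon+\xi\le2\varepsilon. \tag{1}$$

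Next we show that, if $U$ is a proper subset of $R_j$, then GROW$(j,U)$ returns a gene of $M=R_j\setminus U$. Suppose that it does not. Then $W$ uses no gene of $R_j$, so (O2) gives
$$\overline{(z_j-W)\hat c_T}=(z_j-\overline W)c_T$$
for every set $T\subseteq M$. Moreover,
$$P(F)=\sum_{T\subseteq M,\ |T|\le2h-1}a_{|T|}\,c_T ,$$
and the absolute values of these coefficients sum to at most 1. Therefore (1) yields
$$|\langle Q_U(z_j-\overline W)P(F)\rangle|\le2\varepsilon,\qquad |\langle Q_U(z_j-\overline W)\rangle|\le2\varepsilon .$$

Whenever $Q_Uz_j=1$, some gene of $M$ changes, and so $P(F)\le0$. Also, the witnesses for any gene of $M$ give $\langle Q_Uz_j\rangle\ge\sigma$. Using (b), we obtain
$$0\ \ge\ \langle Q_Uz_jP(F)\rangle\ \ge\ \langle Q_U\overline WP(F)\rangle-2\varepsilon\ \ge\ \gamma\langle Q_U\overline W\rangle-3\varepsilon\ \ge\ \gamma\sigma-5\varepsilon\ >\ 0 .$$
This is a contradiction.

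By induction, $R_j$ is a node of the tree. Apply (a) with $W=0$ and $T=\emptyset$. Since $Q_{R_j}z_j=0$, the node $R_j$ is accepted. If $U$ misses a regulator, then (c) gives
$$\langle\hat Q_U\hat z_j\rangle\ge2^{-D}\sigma-2\xi>2^{-D-1}\sigma ,$$
so $U$ is not accepted. Hence $R_j$ is the unique smallest accepted node. We have proved the following.

**Theorem 1.** *For fixed $D$, $\alpha\le1/2$ and $\sigma>0$, there is a constant $C$ such that the regulators of all outputs can be found from an $\alpha$-slow, $\sigma$-witnessed series of $m\ge C\log n$ steps in*
$$O\big(mn^{1.62(\lfloor\alpha D\rfloor+1)}\big)$$
*time with high probability. This holds over any domain. It also holds if only estimates as in Section 3.3.1 are available.*

### 3.4. An algorithm for very slow series

Suppose that the data are exact, that $\sigma=\lambda\alpha$ with $0<\lambda\le1$, and that $\alpha<\lambda^2/(4D)$. Let $A_i$ and $Z_j$ be the sets of steps in which $x_i$ and $y_j$ change, respectively.

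If $i\notin R_j$, then $z_j(k)$ is determined by the history and the new values of genes other than $i$. Hence, for $m\ge C\log n$, slowness and Azuma's inequality give with high probability
$$|A_i|\le2\alpha m\ \text{ for all } i,\qquad |A_i\cap Z_j|\le\alpha|Z_j|+\alpha^2m\ \text{ for all } i\notin R_j .$$

Assume that the series is $\sigma$-witnessed. If $Z_j$ is empty, then so is $R_j$. Otherwise, $|Z_j|\ge\lambda\alpha m$ and $Z_j\subseteq\bigcup_{i\in R_j}A_i$. Thus the ratio $|A_i\cap Z_j|/|A_i\cup Z_j|$ is at least $p_1=\lambda/(2D)$ for a regulator, and at most $p_2=2\alpha/\lambda<p_1$ for any other gene.

We apply min-wise hashing (Broder, 1997; Indyk and Motwani, 1998) to the nonempty sets. Under a random ordering of the steps, two sets have the same first element with probability equal to the above ratio. Use the first elements under $\lceil\log n/\log(1/p_2)\rceil$ independent orderings as a fingerprint. A regulator then has the same fingerprint as its output with probability $\Omega(n^{-\rho})$, where $\rho=\log(1/p_1)/\log(1/p_2)$. Any other gene does so with probability at most $1/n$. We repeat this $O(n^\rho\log n)$ times and compute the ratio for each colliding pair. This gives the following.

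**Theorem 2.** *Let $0<\lambda\le1$ and $\alpha<\lambda^2/(4D)$ be fixed. From an exact, $\alpha$-slow, $\lambda\alpha$-witnessed series of $m\ge C\log n$ steps, all regulators can be found with high probability in $O(mn^{1+\rho}\log^2n)$ expected time, where*
$$\rho=\frac{\log(2D/\lambda)}{\log(\lambda/(2\alpha))}.$$

## 4. ALGORITHMS FOR NOISY DATA AND ASYNCHRONOUS NETWORKS

In this section, Boolean values are written as $\pm1$.

### 4.1. Measurement errors

Suppose that every recorded value of $x_i(k)$ and $y_j(k)$ is independently wrong with a known probability $\theta<1/2$. Let $\tilde x_i(k)$ and $\tilde y_j(k)$ be the recorded values divided by $1-2\theta$. These are unbiased estimates of the true values. Put
$$\hat c_i(k)=\frac{1-\tilde x_i(k)\tilde x_i(k+1)}2,\qquad \hat z_j(k)=\frac{1-\tilde y_j(k)\tilde y_j(k+1)}2 .$$

Let $\mathcal G_k$ be generated by $x(1),\dots,x(k+1)$ and the errors at times before $k$. Each estimate is a function of the corresponding true change and two errors of its own, which are independent of $\mathcal G_k$. Thus (O1)–(O3) hold.

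**Corollary 1.** *For Boolean data, Theorem 1 remains true if all inputs and outputs are recorded with independent errors of a fixed known rate $\theta<1/2$.*

### 4.2. Identification from the states alone

Consider the model of Section 2.2. The outputs $y_j(k)=f_j(x(k))$ are now hidden. Given the history, the genes change independently with probabilities at most $\alpha$, so the series is $\alpha$-slow.

Each gene takes either value in the next step with probability at least $\alpha\eta$. For $i\in R_j$, choose two patterns on $R_j$ that differ only at $i$ and give different values of $f_j$. Given the history up to time $k-1$, these patterns occur at times $k$ and $k+1$ with probability at least $(\alpha\eta)^{2D}$. By Azuma's inequality over even $k$, the series is $\sigma$-witnessed with high probability for $\sigma=(\alpha\eta)^{2D}/4$.

It remains to estimate $z_j(k)$. Define
$$Y(k)=\frac{x_j(k+1)-(1-\alpha)x_j(k)}{\alpha(1-2\eta)} .$$
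Its mean given $x(1),\dots,x(k)$ is $y_j(k)$.

Let $V_j$ contain all genes except $j$. Let $\mathcal G_k$ be generated by $x(1),\dots,x(k)$, the values $x_i(k+1)$ for $i\ne j$, and the measurement errors at times before $k$. Since $j\notin R_j$, both $y_j(k)$ and $y_j(k+1)$ are determined by $\mathcal G_k$. Also, $x_j(k+1)$ is independent of the other new values given the history. Therefore
$$E[Y(k)Y(k+1)\mid\mathcal G_k]=E[Y(k)\mid\mathcal G_k]\;y_j(k+1)=y_j(k)y_j(k+1).$$

Using $x_j(k+1)^2=1$, write $(1-Y(k)Y(k+1))/2$ as a multilinear polynomial in $x_j(k)$, $x_j(k+1)$ and $x_j(k+2)$. Let $\hat z_j(k)$ be this polynomial evaluated at the corresponding values of $\tilde x_j$. Its conditional mean is $z_j(k)$.

Define $\hat c_i(k)$ as in Section 4.1. Given $\mathcal G_k$, each $\hat c_i(k)$ with $i\ne j$ depends only on measurement errors of gene $i$, and these are independent of $\hat z_j(k)$. Thus (O1)–(O3) hold, and Theorem 1 finds all the sets $R_j$ from $m+2$ states.

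Finally, let $a$ be a pattern on $R_j$, and let $I_a(k)$ indicate that it occurs at time $k$. With high probability, $\langle I_a\rangle\ge(\alpha\eta)^D/2$. The product $Y(k)I_a(k)$ is multilinear in distinct entries of the series, and its mean given the history is $f_j(a)I_a(k)$. Substituting $\tilde x$ for $x$ preserves this mean. By Azuma's inequality over even and odd $k$, the average of these estimates has sign $f_j(a)$ with high probability. This recovers the truth tables, and we obtain the following.

**Theorem 3.** *Fix $D$ and known rates $0<\alpha\le1/2$, $0<\eta<1/2$ and $0\le\theta<1/2$. Every asynchronous Boolean network of Section 2.2 (without autoregulation) can be identified with high probability from $O(\log n)$ consecutive recorded states, starting from any state, in $O(n^{1.62(\lfloor\alpha D\rfloor+1)}\log n)$ time.*

## 5. HARDNESS RESULTS

### 5.1. Slow time series

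We show that $O(1/\alpha)$ slowly changing genes can carry one bit that is completely renewed at every step.

**Theorem 4.** *Fix $D$ and $\alpha\le1/2$. Let $b=\lceil2\pi/\alpha\rceil$ and $r=\lfloor\alpha D/7\rfloor$. There is a constant $\sigma>0$ with the following property. Suppose that the problem of Section 2.1, for exact Boolean data and one output, can be solved with high probability in time $t(n)$ from $m(n)\ge\log n$ steps. Then the relevant variables of any $r$-junta on $n$ variables can be found from independent uniform examples, with probability $1-o(1)$, in expected time $t(bn)+O(n\,m(bn))$.*

**Proof.** For $u\in\{0,1\}^b$ with $w$ ones, let
$$\phi(u)=\sqrt2\cos(\pi w/2-\pi/4).$$
This is $1$ for $w\equiv0,1\pmod 4$ and $-1$ otherwise. We define two random moves from $u$ to $u'$.

The first move flips every coordinate independently with a rational probability $\beta_0$, where $0<\beta_0\le\min(\alpha,1/(4b))$. Nothing changes with probability at least $3/4$. Thus $E[\phi(u')]$ has the sign of $\phi(u)$.

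The second move uses the $s\ge b/2$ coordinates that hold a majority value of $u$, and flips each of them independently with probability $\beta$. Write the complex number $1-\beta+\mathrm i\beta$ as $\varrho e^{\mathrm i\psi}$. The characteristic function of the binomial distribution gives
$$E[\phi(u')]=\sqrt2\,\varrho^{\,s}\cos(\pi w/2-\pi/4\pm s\psi),$$
where the sign depends on the majority value.

We have $d\psi/d\beta=1/\varrho^2\ge1$ and $s\alpha\ge\pi$. Hence some $\beta\in(0,\alpha]$ gives $s\psi=\pi$, and then $E[\phi(u')]=-\varrho^{\,s}\phi(u)$. By continuity, some rational $\beta\le\alpha$ also makes the sign of $E[\phi(u')]$ opposite to that of $\phi(u)$.

For each $u$, mix the two moves with positive rational weights so that $E[\phi(u')]=0$. This defines a Markov chain on $\{0,1\}^b$ in which the next value of $\phi$ is uniform, whatever the current state is. Because of the first move, every transition has probability at least some constant $p_0>0$.

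Run $n$ independent copies of this chain, on $bn$ genes in total. Given the history and the types of the moves, the genes change independently with probabilities at most $\alpha$. Hence the series is $\alpha$-slow.

Now let $(v(k),g(v(k)))$ be independent uniform examples of an $r$-junta $g$ on $\{-1,1\}^n$. Start copy $i$ in a state with $\phi=v_i(1)$. Draw its transition in step $k$ conditionally on the new value of $\phi$ being $v_i(k+1)$. Each draw takes constant expected time, and the result has exactly the law of the chain. Set $y(k)=g(v(k))$.

The output $y$ is a fixed function of the genes in the copies corresponding to the relevant variables of $g$. There are at most $rb\le D$ such genes, since $b\le7/\alpha$. The output depends on each of them, since $\phi$ depends on each coordinate. As in Section 4.2, the series is $\sigma$-witnessed with probability $1-o(1)$ for $\sigma=p_0^{2r}/4$. The regulators of $y$ reveal the relevant variables of $g$. ■

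Theorems 1 and 4, together with the time needed to write $n$ answers, give the following.

**Corollary 2.** *If learning $r$-juntas under the uniform distribution requires $n^{\Omega(r)}$ time, then the optimal exponent of $n$ for the problem of Section 2.1, with $\sigma$ a sufficiently small constant, is $\Theta(1+\alpha D)$.*

### 5.2. Arbitrary examples

For comparison, we record what happens with no assumption on the examples. Pătraşcu and Williams (2010) showed that, under the Strong Exponential Time Hypothesis (SETH), the following problem has no $O(n^{d-\epsilon})$ time algorithm for any fixed $d\ge2$ and $\epsilon>0$: given sets $S_1,\dots,S_n$ over a universe of size $\mathrm{poly}(\log n)$, decide whether at most $d$ of them cover it. The reductions below are of a standard kind (Akutsu *et al.*, 2000; Bläsius *et al.*, 2021).

**Proposition 1.** *Consider deciding, for each of $n$ outputs, whether some function of $D\ge2$ inputs is consistent with $m$ arbitrary examples. Under SETH, for no $\epsilon>0$ can this be done in $\mathrm{poly}(m)\,n^{D-\epsilon}$ time over the Boolean domain, or in $\mathrm{poly}(m)\,n^{D+1-\epsilon}$ time over an unrestricted domain.*

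**Proof.** The first claim follows from the set cover reduction in Theorem 5 of Akutsu *et al.* (2000), which uses one example per element and one more.

For the second claim, make two examples $(e,0)$ and $(e,1)$ for each element $e$. In example $(e,a)$, let $x_i=(e,a)$ if $e\in S_i$, and $x_i=(e,0)$ otherwise. Let $y_j=0$ if $e\in S_j$, and $y_j=a$ otherwise. Then $x_{i_1},\dots,x_{i_D}$ determine $y_j$ if and only if $S_{i_1},\dots,S_{i_D},S_j$ cover the universe. ■

## 6. CONCLUDING REMARKS

We have shown that, for slow series in which every regulator is witnessed, the exponent of identification is governed by $\alpha D$. It is below 2 when $\alpha D<1$, and it must grow linearly in $\alpha D$ if juntas are as hard as conjectured. The constants in the upper and lower bounds do not match. Moreover, the lower bound concerns general slow series, and we have not proved it for the particular networks of Section 2.2.

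Theorem 1 allows autoregulation when the outputs are measured. Theorem 3, which uses only the states, excludes it and requires known rates. We do not know whether the same bound holds without these restrictions.

The case of $D=2$ with $O(\log n)$ arbitrary examples is not settled here, since Proposition 1 does not exclude a saving that depends on the constant in $O(\log n)$. Finally, the constant $C$ in Theorem 1 is very large, and a practical subquadratic algorithm for the whole range $\alpha D<1$ remains to be found.
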